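# Counting Overlapping Clusters with Statistical Error Control

Claude

*Autonomous unpublished manuscript*

We determine how many observations are needed to count Gaussian clusters when the probability of reporting too many is held below a level $\alpha$. No separation is assumed, and the number of clusters $K_0$ may grow. For every configuration of centres and weights, the answer is governed by the smallest eigenvalue $\lambda$ of an explicit overlap matrix. Any method needs at least of order $\lambda^{-1/3}$ observations, and a polynomial-time method succeeds with $p\lambda^{-O(1)}$ observations in dimension $p$. We also prove a dimension-free lower bound on $\lambda$. It shows that $p\,K_0^{O(1+\log K_0/\Delta^2)}$ observations suffice to count balanced clusters at mutual distance $\Delta$. The exponent is sharp up to the square of its logarithm. Bounded centres can be estimated as well.

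**Key words:** Cluster analysis; number of clusters; statistical error control; Gaussian mixtures; sample complexity.

**AMS subject classifications:** 62H30; 62H15; 68Q32.

## 1 Introduction

Populations of cells, genes or customers often consist of many groups that overlap. An individual subject can then no longer be assigned to its group. One may still ask how many groups there are, and one would like the answer to come with a significance level.

Vogt and Schmid (2017) constructed an estimator of the number of clusters $K_0$ which overestimates with probability $\alpha+o(1)$ and underestimates with probability $o(1)$. They keep $K_0$ fixed and require squared distances between centres of the order of the dimension $p$. Their proof rests on classifying all subjects correctly, so it does not apply to overlapping clusters.

Two lines of work bear on the overlapping case. The *first* provides tests that are valid in finite samples. Nguyen, Fryer and McLachlan (2021) use split likelihood ratios. Kwon and Mbakop (2021), following Kasahara and Shimotsu (2014), test the rank of an operator. These papers do not determine how much data is needed when $p$ and $K_0$ are large.

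The *second* line studies the sample size as a function of the smallest distance $\Delta$ between centres, measured in noise standard deviations. Regev and Vijayaraghavan (2017) showed that polynomially many observations suffice to learn the centres if $\Delta\ge C\sqrt{\log K_0}$ with $C$ large. They do not suffice if $\Delta=o(\sqrt{\log K_0})$. Li and Liu (2022) obtained polynomial running time for $\Delta\ge(\log K_0)^{1/2+\epsilon}$, and Diakonikolas and Kane (2024) removed the $\epsilon$ under further conditions. Qiao et al. (2022) reach smaller separations when the dimension is at most of order $\log K_0$.

For smaller separations in unrestricted dimension, the guarantees we know of are exponential in $K_0$ (Moitra and Valiant, 2010; Doss et al., 2023). For order estimation, Gassiat and Naulet (2026) prove that an exponential cost is necessary when $\Delta$ is below the order $K_0^{-1/2}$. This leaves the range from $K_0^{-1/2}$ to $\sqrt{\log K_0}$, which includes clusters one standard deviation apart.

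Our main result describes the required sample size for each configuration individually. Let $m_k$ be the centres, $w_k$ their weights and $w=\min_kw_k$. Let $\lambda$ be the smallest eigenvalue of the *overlap matrix*
$$\Omega=\Big(\sqrt{w_kw_l}\;e^{-\|m_k-m_l\|^2/4}\Big)_{k,l\le K_0}.\tag{1.1}$$
We construct a polynomial-time estimator, which needs no knowledge of $K_0$, $w$ or $\Delta$, such that
$$\mathbb P(\widehat K_0>K_0)\le\alpha\quad\text{for every sample size }n,\tag{1.2}$$
$$\mathbb P(\widehat K_0<K_0)\le\beta\quad\text{if }n\ge C_{\alpha,\beta}\,p\,\lambda^{-C},\tag{1.3}$$
where $C$ is an absolute constant. Conversely, any estimator with property (1.2) needs at least of order $\lambda^{-1/3}$ observations, even if it is designed for the configuration at hand.

The second main result is that, in every dimension,
$$\lambda\ge w\,K_0^{-5-16\log K_0/\Delta^2}.\tag{1.4}$$
For constant $\Delta$, this lowers the sample size and the running time from exponential to quasi-polynomial in $K_0$. For $\Delta=\kappa\sqrt{\log K_0}$, both are polynomial for *every* fixed $\kappa>0$. We also show that (1.4) is nearly sharp.

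The method has three steps:

(i) Split the space into regions, each of which sees mainly nearby centres.

(ii) In each region, learn a short vector of polynomial features.

(iii) Test the rank of a moment matrix of these features for $K=1,2,\dots$, and stop at the first acceptance.

Step (ii) uses the iterated tensor compression of Li and Liu (2022), and step (iii) is a test of the Kwon–Mbakop type. What carries these tools below the clustering threshold is an observation about radial functions. On a set of $K_0$ points, such a function is a quadratic form of rank at most $K_0$ in tensor features. Using it therefore costs a factor $\sqrt{K_0}$ instead of a high power of the dimension. This yields both (1.4) and step (i).

Sections 2 and 3 give the model and the method, and Section 4 states the results. Section 5 discusses extensions and limitations. The proofs are in the Supplement.

## 2 Model

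For subjects $i=1,\dots,n$ we observe
$$Y_i=\mu_i+\varepsilon_i\in\mathbb R^p,\tag{2.1}$$
where
$$\mu_i\in\{m_1,\dots,m_{K_0}\}\tag{2.2}$$
and the centres $m_k$ are distinct.

**Details on equation (2.1).** The noise is spherical Gaussian with known variance, which we scale to 1. Subject-specific intercepts, as in Vogt and Schmid (2017), can be removed by taking coordinates in the orthogonal complement of $(1,\dots,1)^\top$. This gives (2.1) in dimension $p-1$, so we omit them.

**Details on equation (2.2).** For error control, the signals may be deterministic. For statements on power, they are drawn from $Q=\sum_kw_k\delta_{m_k}$. We write $\lambda_1\ge\dots\ge\lambda_{K_0}$ for the eigenvalues of $\Omega$. Since the diagonal entries of $\Omega$ are the weights,
$$\lambda_{K_0}\le w\le1/K_0.\tag{2.3}$$

## 3 Estimation Method

### 3.1 The general method

Suppose that each of $n_1$ subjects supplies two vectors $T_i,T_i'$ of norm at most 1. Given $\mu_i$, they are to be independent with a common mean $\tau(\mu_i)$. With $\operatorname{sym}(M)=(M+M^\top)/2$, put
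$$\widehat H=\frac1{n_1}\sum_i\operatorname{sym}(T_iT_i'^\top).$$
The mean of $\widehat H$ has rank at most $K_0$. Let $\widehat{\mathcal H}^{[K]}$ be the $(K+1)$-th largest eigenvalue of $\widehat H$, or 0 if there is none, and define
$$\widehat K_0=\min\{K\ge1:\widehat{\mathcal H}^{[K]}\le q(\alpha)\},\qquad q(\alpha)=\frac{1+\sqrt{2\log(1/\alpha)}}{\sqrt{n_1}}.$$

The difficulty is to make the vectors $\tau(m_k)$ linearly independent in a quantitative sense. Our construction uses the parameters
$$N=\lfloor(n/p)^\gamma\rfloor,\qquad t=2\lceil A\log N\rceil,\qquad\delta=e^{-Bt},\qquad J=\lceil\tfrac12\log_2N\rceil.$$
Here $A,B,\gamma$ and a further number $N_0$ are absolute constants, fixed in the Supplement. If $N<N_0$, we set $\widehat K_0=1$. Otherwise we divide the subjects into $(J+1)(t+2)+2$ batches of equal size $n_1$, discarding any remainder. Each step uses a new batch, and the last batch gives $\widehat H$.

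### 3.2 Construction of the vectors $T_i$ and $T_i'$

**Projection.** If $p>N$, let $V$ consist of $N$ leading orthonormal eigenvectors of $\sum Y_iY_i^\top$ over the first batch, as in Vempala and Wang (2004). Otherwise let $V=I$. Replace all later observations by $V^\top Y_i$, and write $x_k=V^\top m_k$ and $d=\min(p,N)$.

**Independent copies.** Let $X\sim\mathcal N(x,s^2I)$ and draw independent standard normal vectors $Z_1,\dots,Z_b$ with average $\bar Z$. The vectors $X+s\sqrt b\,(Z_j-\bar Z)$ are uncorrelated, and hence independent with law $\mathcal N(x,bs^2I)$. This device is known as data thinning (Neufeld et al., 2024).

We split each observation into four copies, and then split two of these further. For a subject with projected signal $x$, this gives independent vectors
$$y,y'\sim\mathcal N(x,4I),\qquad y_1,\dots,y_{t+1},\,y_1',\dots,y_{t+1}'\sim\mathcal N(x,4(t+1)I).$$

**Local features.** Let a finite set of *anchors* $\mathscr C\subset\mathbb R^d$ and a radius $R$ be given. Let $\mathcal V_c$ be the Voronoi cell of $c\in\mathscr C$, with ties broken in a fixed order. For each anchor, put
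$$v(x)=\big(1,(x-c)/R\big)\in\mathbb R^{d+1}.$$
Starting from $\widehat\Phi_0=1$, define for $j=1,\dots,t+1$
$$\zeta_j=\widehat\Phi_{j-1}\otimes v(y_j),\qquad\widehat\Phi_j=U_j^\top\zeta_j.$$
Define $\zeta_j'$ in the same way from the primed copies.

The matrix $U_j$ is learned from a new batch, which is shared by all anchors. Let $\widehat M_j$ be the batch average of $\mathbf 1(y\in\mathcal V_c)\operatorname{sym}(\zeta_j\zeta_j'^\top)$. Then $U_j$ consists of $N$ leading orthonormal eigenvectors of $\widehat M_j$, or all of them if there are fewer. We usually suppress the dependence on $c$.

**The final vectors.** Using the anchors and radius from the last round of Section 3.3, stack the local features and bound their norm:
$$\widehat F=\big(\mathbf 1(y\in\mathcal V_c)\,\widehat\Phi_{t,c}\big)_{c\in\mathscr C},\qquad T=\frac{\widehat F}{\max(\delta^{-1/4},\|\widehat F\|)}.$$
The vector $T'$ is computed likewise from the primed copies.

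### 3.3 A localization algorithm

There are rounds $r=0,\dots,J$, with radii $R=2^{J-r}\sqrt t$. In each round we choose anchors and learn their local features.

**Starting values.** The anchors of round 0 are the copies $y$ of $N^2$ subjects.

**Updating the anchors.** Write a polynomial $f$ of degree at most two as $f(x)=v(x)^\top S_fv(x)$ with $S_f$ symmetric. For a matrix $\Theta$, put
$$\widehat L_\Theta(f)=\langle\Theta\otimes S_f,\widehat M_{t+1}\rangle.$$
Take $N^2$ new subjects. For each, find the cell $\mathcal V_c$ containing its copy $y$ and solve the semidefinite program
$$\text{minimize }\widehat L_\Theta(\|\cdot-y\|^2)\quad\text{subject to}\quad\Theta\succeq0,\ \ \operatorname{tr}\Theta\le\delta^{-1/2},\ \ \widehat L_\Theta(1)=1.\tag{3.1}$$
The subject contributes the new anchor $c+\widehat L_\Theta(\cdot-c)$, computed coordinatewise. If (3.1) is infeasible, it contributes $c$.

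Program (3.1) reweights the centres by a sum of squares so as to move their mass towards $y$. This is in the spirit of Lasserre (2011).

### 3.4 Estimation of the centres and weights

Let $\Gamma$ consist of the $\widehat K_0$ leading unit eigenvectors of $\widehat H$, each divided by the square root of its eigenvalue. Over the last batch, let $\bar T$ be the average of $T$. Let $\widehat H_j$ be the average of $\operatorname{sym}(TT'^\top)$ times the $j$-th coordinate of $y_{t+1}$, and put $D_j=\Gamma^\top\widehat H_j\Gamma$.

Draw $g\sim\mathcal N(0,I_d)$ and let $e_k$ be orthonormal eigenvectors of $\sum_jg_jD_j$. Set
$$\widehat m_k=V\,(e_k^\top D_je_k)_{j\le d},\qquad\widehat w_k=(e_k^\top\Gamma^\top\bar T)^2.$$
If a quantity is undefined, the output is arbitrary. This diagonalization step is standard (Anandkumar, Hsu and Kakade, 2012).

All matrices in Section 3 have size polynomial in $N$ and $p$. The method therefore runs in polynomial time, with eigendecompositions and semidefinite programs counted as polynomial-time operations.

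## 4 Sample Size Theory

### 4.1 Assumptions

**(C1)** The $\varepsilon_i$ are independent $\mathcal N(0,I_p)$ vectors, independent of the signals.

**(C2)** The signals are independent draws from $Q$, with all $w_k>0$ and $K_0\ge2$.

**(C3)** $N\ge\max\{N_0,\ \log(1/\alpha),\ 1/w\}$.

These conditions place no restriction on the positions of the centres. By (2.3), the requirement $N\ge1/w$ is automatic when $\lambda_{K_0}\ge1/N$. We say that an estimator $\widetilde K$ has *level $\alpha$* if $\mathbb P(\widetilde K>K_0)\le\alpha$ for every finitely supported $Q$.

### 4.2 Main results

The first result is the error control (1.2).

**Theorem 4.1.** *Under (C1), for all $n$, $p$ and all signals satisfying (2.2),*
$$\mathbb P(\widehat K_0>K_0)\le\alpha.$$

The next result is the central one. The eigenvalue $\lambda_K$ decides whether the presence of $K$ clusters can be established.

**Theorem 4.2.** *Assume (C1) and (C2), and let $2\le K\le K_0$.*

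*(i) If (C3) holds and $\lambda_K\ge1/N$, then $\mathbb P(\widehat K_0<K)\le1/N$.*

*(ii) Every estimator $\widetilde K$ of level $\alpha$ satisfies*
$$\mathbb P(\widetilde K\ge K)\le\alpha+2nK_0\sqrt{\lambda_K}\qquad\text{and}\qquad\mathbb P(\widetilde K\ge K_0)\le\alpha+2n\lambda_{K_0}^{1/3}.$$

Part (i) gives (1.3) with $C=1/\gamma$. Suppose now that some level-$\alpha$ estimator, of any computational cost, finds $K_0$ with probability at least $\alpha+1/4$ from $n_0$ observations. Then $\lambda_{K_0}\ge(8n_0)^{-3}$ by part (ii). Hence $\widehat K_0$ succeeds on the same $Q$ with $p$ times a polynomial in $n_0$ observations.

We next relate the eigenvalue to the separation.

**Theorem 4.3.** *Let $K_0\ge2$, $\Delta>0$ and $\xi=\log K_0/\Delta^2$.*

*(i) If the centres are at mutual distance at least $\Delta$, then $\lambda_{K_0}\ge wK_0^{-5-16\xi}$.*

*(ii) If $1000\le\xi\le K_0$ and $p\ge\log K_0$, there are $K_0$ equally weighted centres at mutual distance at least $\Delta$ with*
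$$\lambda_{K_0}\le K_0^{-\xi/(1440\log^2\xi)}.$$

Classical lower bounds for Gaussian kernel matrices, going back to Narcowich and Ward (1991), have the form $\exp(-Cp^2/\Delta^2)$. Part (i) replaces the dimension by $\log K_0$.

Fix small error probabilities $\alpha,\beta$, and let $n^*$ be the worst-case sample size for counting $K_0$ equally weighted clusters at separation $\Delta$. In the range of part (ii), Theorems 4.2 and 4.3 give
$$\tfrac18\,K_0^{\,\xi/(4320\log^2\xi)}\ \le\ n^*\ \le\ C_{\alpha,\beta}\,p\,K_0^{\,C\xi}.\tag{4.1}$$
For small separations, a linear dependence on $p$ is also unavoidable (Gassiat and Naulet, 2026).

Below the order $\sqrt{\log K_0}$, the memberships cannot in general be recovered (Even, Giraud and Verzelen, 2024). The centres and weights can.

**Theorem 4.4.** *Assume (C1)–(C3), $\lambda_{K_0}\ge1/N$ and $\max_k\|m_k\|\le N$. With probability at least $1-\alpha-2/N$, we have $\widehat K_0=K_0$ and, after relabelling,*
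$$\|\widehat m_k-m_k\|\le1/N\quad\text{and}\quad|\widehat w_k-w_k|\le1/N\qquad\text{for all }k.$$

Thus any $\Delta$-separated mixture can be learned to accuracy $\epsilon$ with time and sample size polynomial in $p$, $1/w$, $1/\epsilon$, $\max_k\|m_k\|$ and $K_0^{\xi}$.

## 5 Extensions

**Error control without normality.** Split the $p$ coordinates into two halves and apply Sections 3.2 and 3.3 to each. Take $T_i$ from one half and $T_i'$ from the other, and use the singular values of $n_1^{-1}\sum_iT_iT_i'^\top$. The proof of Theorem 4.1 then applies to any i.i.d. noise vectors with independent halves, whatever their law.

If (C1)–(C3) hold and $\lambda_{K_0}\ge1/N$ in both halves, then (S.7) below holds for each half with $K=K_0$. The $K_0$-th singular value of the mean matrix is then at least $\delta$, and the underestimation probability is at most $2/N$.

**Limitations.** Our power results need Gaussian noise of known variance, which Vogt and Schmid (2017) do not assume. The absolute constants are large, so the estimator is not a practical recommendation. We have not closed the factor $\log^2\xi$ between the exponents in (4.1).

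# Supplement

The letter $C$ denotes absolute constants that do not depend on $A,B,\gamma$. For matrices and operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

## Auxiliary results

For points $x_1,\dots,x_{K_0}$ in a Euclidean space and $a\in\mathbb R^{K_0}$, write
$$G_s(a)=\sum_{k,l}a_ka_l\,e^{-s\|x_k-x_l\|^2}.$$
The Gaussian kernel is positive semidefinite, so $\sqrt{G_s}$ is a seminorm.

**Lemma S.1.** *If $\|a\|_1\le1$ and $S\ge2s>0$, then for every point $z$,*
$$\Big|\sum_ka_ke^{-S\|x_k-z\|^2}\Big|\le\big(K_0\,G_s(a)\big)^{s/S}.$$
*Consequently, $G_S(a)\le(K_0G_s(a))^{s/S}$.*

**Proof.** By translation, take $z=0$. The unit vectors
$$\psi_s(x)=e^{-s\|x\|^2/2}\bigoplus_{j\ge0}\sqrt{s^j/j!}\;x^{\otimes j}\tag{S.1}$$
satisfy $\langle\psi_s(x),\psi_s(x')\rangle=e^{-s\|x-x'\|^2/2}$. The operator $\Sigma=\sum_ka_k\psi_s(x_k)\psi_s(x_k)^\top$ has rank at most $K_0$ and $\|\Sigma\|_F^2=G_s(a)$. Its trace norm is therefore at most $\sqrt{K_0G_s(a)}$.

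On the half-plane $\operatorname{Re}\omega>0$, the function $\varphi(\omega)=\sum_ka_ke^{-\|x_k\|^2/\omega}$ is holomorphic and bounded by 1. If $\operatorname{Re}\omega=1/(2s)$, then $\theta=1-1/(s\omega)$ has modulus 1. Let $O$ be the unitary operator that multiplies the $j$-th summand in (S.1) by $\theta^j$. Then
$$\operatorname{tr}(O\Sigma)=\sum_ka_ke^{-(1-\theta)s\|x_k\|^2}=\varphi(\omega).$$
Hence $|\varphi|\le\sqrt{K_0G_s(a)}$ on that line.

Apply Hadamard's three-lines theorem on the strip $\epsilon\le\operatorname{Re}\omega\le1/(2s)$ and let $\epsilon\to0$. This gives $|\varphi(1/S)|\le(K_0G_s(a))^{s/S}$. For the last claim, take $z=x_l$, multiply by $|a_l|$ and sum over $l$. ∎

Complex interpolation is used for a related purpose in population recovery; see Polyanskiy, Suresh and Wu (2017).

## Proof of Theorem 4.1

Condition on the signals and on everything computed before the last batch. Then $\mathbb E\widehat H=n_1^{-1}\sum_i\tau(\mu_i)\tau(\mu_i)^\top$ has rank at most $K_0$. By Weyl's inequality, $\widehat{\mathcal H}^{[K_0]}\le\|\widehat H-\mathbb E\widehat H\|_F$.

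The summands of $\widehat H$ are independent and have Hilbert–Schmidt norm at most 1. The right-hand side thus has mean at most $n_1^{-1/2}$, and changing one summand changes it by at most $2/n_1$. By the bounded differences inequality, it exceeds $q(\alpha)$ with probability at most $\alpha$. ∎

## Proof of Theorem 4.2(i)

By (C3), we have $w\ge1/N$ and $K_0\le N$. Put
$$C_0=\max\Big\{11^3,\ \sup_{u\ge0}(7+u)^3e^{-u/128}\Big\},\qquad s_0=(2e^3C_0^4)^{-1}.$$
The constants are chosen in the following order.

- Choose $A$ such that, for all $N\ge2$,
$$t\ge10^6\log N\quad\text{and}\quad e^t\ge3N^5(2N)^{1/(4s_0)}.\tag{S.2}$$
Fixed powers of $N$ and $t$ are then bounded by $C^t$.
- Write $\eta$ for any quantity of size at most $C^t\delta^{1/4}$. Finitely many such bounds occur. Choose $B$ so large that each is below $e^{-t}$ and below $C_1^{-t}/2$, with $C_1$ from Lemma S.6.
- Since $1/\delta$ is at most a fixed power of $N$, choose $\gamma$ small and $N_0$ large such that $n_1\ge p\delta^{-8}$.

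We state five lemmas, complete the proof, and then prove the lemmas.

**Lemma S.2.** *With probability $1-o(1/N)$, we have $\|m_k-Vx_k\|\le N^{-2}$ for all $k$. On this event, the overlap matrix $\Omega'$ of the projected centres has $K$-th eigenvalue at least $1/(2N)$.*

Fix such a $V$. An *$R$-cover* is a set of at most $N^2$ anchors such that each $x_k$ is within distance $R$ of an anchor. All radii in use satisfy $t\le R^2\le4Nt$. For an anchor $c$, define
$$\pi_c(x)=\mathbb P\big(\mathcal N(x,4I)\in\mathcal V_c\big),\qquad Q_c=\sum_kw_k\pi_c(x_k)\,\delta_{x_k}.$$
The matrices $W_0=1$ and $W_j=(W_{j-1}\otimes I)U_j$ have at most $N$ columns, and these are orthonormal. Put
$$\Phi_j(x)=W_j^\top v(x)^{\otimes j},\qquad M_j=\int(\Phi_{j-1}\otimes v)(\Phi_{j-1}\otimes v)^\top dQ_c,$$
and let $\rho(x)=v(x)^{\otimes t}-W_t\Phi_t(x)$ be the compression error.

Because $v$ is affine and the copies are independent, $\widehat\Phi_j$ has mean $\Phi_j(x)$ for a new subject with signal $x$. Likewise, $\widehat M_j$ has mean $M_j$ given the earlier batches. Call a round *accurate* if $\|\widehat M_j-M_j\|_F\le\delta$ for all $c$ and $j$.

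**Lemma S.3.** *Suppose the anchors form an $R$-cover. Then*
$$\pi_c(x_k)\le e^{-\|x_k-c\|^2/128}\quad\text{if }\|x_k-c\|\ge2R,\tag{S.3}$$
$$\pi_c(x_k)\big(\|v(x_k)\|^2+6\big)^{3t}\le C_0^t.\tag{S.4}$$
*Moreover, $\mathbb E\|\widehat F\|^2\le C^t$ for each centre. The round is accurate with conditional probability at least $1-\delta$, and in that case*
$$\int\|v\|^2\|\rho\|^2\,dQ_c\le C^t\sqrt\delta.\tag{S.5}$$

**Lemma S.4.** *Let $h(u)=\sum_{j\le t/2}h_ju^j$ and $u_{kl}=\|x_k-x_l\|^2/R^2$. For each $l$, there is a tensor $\Xi_l$ such that*
$$\langle\Xi_l,v(x_k)^{\otimes t}\rangle=h(u_{kl})\ \text{ for all }k,\qquad\|\Xi_l\|_F\le\sqrt N\,\|v(x_l)\|^t\sum_j|h_j|.$$
*In addition, $u_{kl}\le\|v(x_k)\|^2\|v(x_l)\|^2$.*

**Lemma S.5.** *The initial anchors form a $2^J\sqrt t$-cover with probability at least $1-Ne^{-N/4}$. Given an accurate round with an $R$-cover, the next anchors form an $R/2$-cover with at least the same probability.*

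**Lemma S.6.** *Suppose the last round is accurate and uses a $\sqrt t$-cover. Let $F(x)=(\pi_c(x)\Phi_{t,c}(x))_c$ be the mean of $\widehat F$. There is an absolute constant $C_1$ such that*
$$\|a\|_1\le1\ \text{ and }\ G_{1/4}(a)\ge\frac1{2N}\quad\Longrightarrow\quad\Big\|\sum_ka_kF(x_k)\Big\|\ge C_1^{-t}.$$

By induction over the rounds, the hypotheses of Lemma S.6 hold with probability $1-o(1/N)$. Let $\tau_k$ be the mean of $T$ for the $k$-th centre. The truncation in the definition of $T$ gives
$$\|\delta^{-1/4}\tau_k-F(x_k)\|\le\mathbb E\big[\|\widehat F\|\,\mathbf 1(\|\widehat F\|>\delta^{-1/4})\big]\le\delta^{1/4}\,\mathbb E\|\widehat F\|^2=\eta.\tag{S.6}$$

Let $b$ be a unit vector in the span of $K$ leading eigenvectors of $\Omega'$, and put $a_k=\sqrt{w_k}\,b_k$. Then $\|a\|_1\le1$ and $G_{1/4}(a)\ge1/(2N)$. By Lemma S.6 and (S.6),
$$\Big\|\sum_kb_k\sqrt{w_k}\,\tau_k\Big\|\ge\delta^{1/4}(C_1^{-t}-\eta)\ge\delta^{1/2}.\tag{S.7}$$
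So the $K$-th eigenvalue of $H=\sum_kw_k\tau_k\tau_k^\top$ is at least $\delta$.

Under (C2), $\mathbb E\|\widehat H-H\|_F^2\le1/n_1\le\delta^8$. Hence $\|\widehat H-H\|_F\le\delta^2$ with probability at least $1-\delta^4$. By (C3),
$$q(\alpha)\le(1+\sqrt{2N})\,\delta^4<\delta-\delta^2.$$
Thus $\widehat H$ has at least $K$ eigenvalues above $q(\alpha)$. The total failure probability is below $1/N$ for $N\ge N_0$. ∎

**Proof of Lemma S.2.** We may assume $p>N$. By Chernoff's bound, the class sizes in the first batch satisfy $n^{(k)}\ge n_1/(2N)$ with probability $1-o(1/N)$. Given the labels,
$$\sum_iY_iY_i^\top=\sum_kn^{(k)}\bar Y_k\bar Y_k^\top+E,$$
where $\bar Y_k$ are the class means and $E$ is Wishart with $n_1-K_0$ degrees of freedom.

The singular values of an $m\times p$ standard Gaussian matrix lie in $[\sqrt m-2\sqrt p,\sqrt m+2\sqrt p]$ with probability at least $1-2e^{-p/2}$ (Davidson and Szarek, 2001). On this event, the eigenvalues of $E$ differ by at most $8\sqrt{n_1p}$. Gaussian concentration also gives $\|\bar Y_k-m_k\|^2\le4p/n^{(k)}$ for all $k$, except with probability $Ne^{-p/2}$.

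The first matrix on the right has rank at most $N$. For a unit vector $e$ orthogonal to the columns of $V$, we therefore have $\sum_i\langle e,Y_i\rangle^2\le\lambda_{\max}(E)$. It follows that $n^{(k)}\langle e,\bar Y_k\rangle^2\le8\sqrt{n_1p}$, and so
$$\|m_k-Vx_k\|^2\le CN\sqrt{p/n_1}\le N^{-4}.$$
Projection thus changes each squared distance by at most $4N^{-4}$. Hence $\|\Omega-\Omega'\|_F\le N^{-4}$, and Weyl's inequality completes the proof. ∎

**Proof of Lemma S.3.** Let $D=\|x_k-c\|\ge2R$, and let $c'$ be an anchor within $R$ of $x_k$. The cell $\mathcal V_c$ lies in the half-space of points at least as close to $c$ as to $c'$. This half-space is at distance at least $(D-R)/2\ge D/4$ from $x_k$. The Gaussian tail bound gives (S.3). Bound (S.4) follows on setting $u=\|x_k-c\|^2/R^2$ and using $R^2\ge t$.

For a subject with signal $x$, the inequality $4(t+1)/R^2\le6$ gives
$$\mathbb E\,v(y_j)v(y_j)^\top\preceq(\|v(x)\|^2+6)\,I.$$
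By independence, the second moment matrix of $v(y_1)\otimes\dots\otimes v(y_j)$ has norm at most $(\|v(x)\|^2+6)^j$. Each of $\zeta_j$ and $\widehat\Phi_j$ consists of at most $N(N+1)$ orthonormal coordinates of this tensor. So each has mean squared norm at most $N(N+1)(\|v(x)\|^2+6)^j$.

By (S.4) and independence of the copies, both $\mathbb E\|\widehat F\|^2$ and $\mathbb E[\mathbf 1(y\in\mathcal V_c)\|\zeta_j\|^2\|\zeta_j'\|^2]$ are at most $C^t$. By Chebyshev's inequality and a union bound, the round fails to be accurate with probability at most $C^t/(n_1\delta^2)\le\delta$.

Now assume it is accurate, and put
$$\ell_j=\|\Phi_{j-1}\|^2\|v\|^2-\|\Phi_j\|^2\in[0,\|v\|^{2j}].$$
Since $M_j$ has rank at most $N$, its quadratic form is at most $2\delta$ on unit vectors orthogonal to the columns of $U_j$. Taking the trace over that subspace gives $\int\ell_j\,dQ_c\le2N\delta$. By telescoping,
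$$\|\rho\|^2=\|v\|^{2t}-\|\Phi_t\|^2=\sum_{j=1}^t\|v\|^{2(t-j)}\ell_j.$$
The Cauchy–Schwarz inequality and (S.4) yield
$$\int\|v\|^2\|\rho\|^2\,dQ_c\le t\sqrt{2N\delta}\,\Big(\int\|v\|^{4t+2}dQ_c\Big)^{1/2}\le C^t\sqrt\delta.\qquad∎$$

**Proof of Lemma S.4.** The matrix $\Lambda=[(c-x_l)/R,\ I_d]$ satisfies $\Lambda v(x)=(x-x_l)/R$ and $\|\Lambda\|=\|v(x_l)\|$. This proves the last claim.

Let $E_0$ be the projection onto the first coordinate, so that $v^\top E_0v=1$. Define
$$O=\sum_jh_j\,(\Lambda^\top\Lambda)^{\otimes j}\otimes E_0^{\otimes(t/2-j)}.$$
Its quadratic form at $v(x_k)^{\otimes t/2}$ equals $h(u_{kl})$, and $\|O\|\le\|v(x_l)\|^t\sum_j|h_j|$.

Let $P$ project onto the span of the vectors $v(x_k)^{\otimes t/2}$, $k\le K_0$. Then $\Xi_l=POP$ has the same quadratic form on these vectors. Its rank is at most $N$, so $\|\Xi_l\|_F\le\sqrt N\|O\|$. ∎

**Proof of Lemma S.5.** Fix $k$. For a subject from the $k$-th cluster, write $y=x_k+2Z$. Then $\|Z\|^2\le4d$ with probability at least $3/4$. Since $4\sqrt d\le2^J\sqrt t$ and $w_k\ge1/N$, the first claim follows by a union bound over $k$.

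For the second claim, call a subject *good for $k$* if it belongs to the $k$-th cluster and, with $c$ the anchor of its cell,
$$\pi_c(x_k)\ge\frac1{4N^2},\qquad\|Z\|^2\le4d,\qquad|\langle Z,x_l-x_k\rangle|\le\sqrt{2\log(8N)}\,\|x_l-x_k\|\ \text{ for all }l.$$
Given the label, each condition fails with probability at most $1/4$. A subject is therefore good for $k$ with probability at least $1/(4N)$. It remains to show that a good subject contributes an anchor within $R/2$ of $x_k$.

By (S.2) and (S.3), we have $\|x_k-c\|\le2R$. Put
$$u(x)=\frac{\|x-x_k\|^2}{R^2},\qquad f(x)=\frac{\|x-y\|^2-\|x_k-y\|^2}{R^2}=u(x)-\frac{4\langle Z,x-x_k\rangle}{R^2}.$$
Program (3.1) equivalently minimizes $\widehat L_\Theta(f)$. At every centre, $|f-u|\le u/2+16\log(8N)/R^2$. By (S.2),
$$\tfrac12u-10^{-3}\le f\le\tfrac32u+10^{-3}.\tag{S.8}$$

Let $L_\Theta$ denote integration against the nonnegative measure $(\Phi_t^\top\Theta\Phi_t)\,dQ_c$. For feasible $\Theta$, accuracy implies that $\widehat L_\Theta$ and $L_\Theta$ differ by at most $C^t\delta^{1/2}$ on $1$, on $f$ and on the coordinates of $x-x_k$. Indeed, the coefficient matrices of these polynomials have Hilbert–Schmidt norm at most $C^t$.

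We now exhibit a feasible point with a small objective value. Let $h=(1-u/1024)^{t/2}$. At every centre,
$$\pi_c\,h^2\le e^{-tu/1024}.$$
For $u\le1024$, this is immediate. For $u>1024$, we have $h^2\le e^{tu/1024}$, while (S.3) gives $\pi_c\le e^{-tu/512}$.

The atom at $x_k$ gives $\int h^2dQ_c\ge1/(4N^3)$. Splitting at $u=1/100$ and using (S.2), we find
$$\int uh^2\,dQ_c\le\frac1{100}\int h^2\,dQ_c+\frac1{100}e^{-t/102400}\le\frac1{50}\int h^2\,dQ_c.$$

Lemma S.4 represents $h$ on the centres by a tensor $\Xi_k$ of norm at most $C^t$. Put $g=W_t^\top\Xi_k$ and $\tilde h=\langle g,\Phi_t\rangle$. On the centres, $|h-\tilde h|\le C^t\|\rho\|$ and $u\le5\|v\|^2$. By (S.5), both $h-\tilde h$ and $\sqrt u\,(h-\tilde h)$ have norm $\eta$ in $L^2(Q_c)$. Consequently,
$$\int\tilde h^2\,dQ_c\ge\frac1{5N^3},\qquad\int u\tilde h^2\,dQ_c\le\frac1{40}\int\tilde h^2\,dQ_c.$$
The matrix $\Theta^*=gg^\top/\widehat L_{gg^\top}(1)$ has trace at most $C^t\le\delta^{-1/2}$, so it is feasible. By (S.8),
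$$\widehat L_{\Theta^*}(f)\le\tfrac3{80}+10^{-3}+\eta\le\tfrac1{25}.$$

The minimizer $\Theta$ therefore has $L_\Theta(f)\le1/25+\eta$ and $L_\Theta(1)=1+\eta$. By (S.8) again, $L_\Theta(u)\le1/10$. The distance from the new anchor to $x_k$ is
$$\|\widehat L_\Theta(\cdot-x_k)\|\le R\sqrt{L_\Theta(1)L_\Theta(u)}+\eta\le R/2.\qquad∎$$

**Proof of Lemma S.6.** Here $R^2=t$. Let $h(u)=\sum_{j<t/2}(-s_0tu)^j/j!$. Taylor's formula and the last claim of Lemma S.4 give
$$\big|e^{-s_0\|x_k-x_l\|^2}-h(u_{kl})\big|\le(2es_0u_{kl})^{t/2}\le e^{-t}C_0^{-2t}\,\|v(x_k)\|^t\|v(x_l)\|^t.$$
Fix an anchor $c$ and put $a^c_k=a_k\pi_c(x_k)$. By (S.4), $\sum_k|a_k^c|\,\|v(x_k)\|^t\le C_0^t$. Since $\sum_j|h_j|\le e^{s_0t}$, Lemma S.4 yields
$$G_{s_0}(a^c)\le e^{-t}+\sum_l|a^c_l|\,\Big|\Big\langle\Xi_l,\sum_ka^c_kv(x_k)^{\otimes t}\Big\rangle\Big|\le e^{-t}+C^t\Big\|\sum_ka^c_kv(x_k)^{\otimes t}\Big\|.$$

By (S.5) and $w_k\ge1/N$, we have $\pi_c(x_k)\|\rho(x_k)\|=\eta$. The last norm is thus at most $\|\sum_ka_kF(x_k)\|+\eta$. Now $a=\sum_ca^c$, with at most $N^2$ terms. Therefore
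$$G_{s_0}(a)\le N^4\Big(2e^{-t}+C^t\Big\|\sum_ka_kF(x_k)\Big\|\Big).$$
On the other hand, Lemma S.1 and (S.2) give
$$G_{s_0}(a)\ge N^{-1}G_{1/4}(a)^{1/(4s_0)}\ge3N^4e^{-t}.$$
Comparing the two bounds proves the claim. ∎

## Proof of Theorem 4.2(ii)

We approximate $Q$ by a distribution with fewer than $K$ atoms. The reduction follows the kernel quadrature argument of Hayakawa, Oberhauser and Lyons (2022).

Let $\phi_k$ be the density of $\mathcal N(m_k,I)$, and let $\Psi_k$ be the rank-one projection onto $\sqrt{\phi_k}$ in $L^2(\mathbb R^p)$. The Hilbert–Schmidt inner product of $\Psi_k$ and $\Psi_l$ is $e^{-\|m_k-m_l\|^2/4}$. So $\Omega$ is the Gram matrix of the elements $\sqrt{w_k}\Psi_k$. Hence there is an orthogonal projection $\Pi$ of rank $K-1$ on the Hilbert–Schmidt space with
$$\sum_kw_k\|\Psi_k-\Pi\Psi_k\|_F^2=\sum_{j\ge K}\lambda_j=:\nu.$$

Minimize $\sum_kb_k\|\Psi_k-\Pi\Psi_k\|_F$ over $b\ge0$, subject to $\sum_k(b_k-w_k)\Pi\Psi_k=0$. This linear program has $K-1$ equality constraints, so it has a solution with at most $K-1$ nonzero entries. The weight vector is feasible, so the minimum is at most $\sqrt\nu$.

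The operator $\Sigma=\sum_k(b_k-w_k)\Psi_k$ therefore has Hilbert–Schmidt norm at most $2\sqrt\nu$, and trace norm at most $\epsilon=2\sqrt{K_0\nu}$. Pairing $\Sigma$ with multiplication by functions bounded by 1 gives
$$\Big\|\sum_k(b_k-w_k)\phi_k\Big\|_{L^1}\le\epsilon.$$
We may assume $\epsilon<1$. Then $|\sum_kb_k-1|\le\epsilon$. Normalizing $b$ gives a mixture with fewer than $K$ components, within total variation distance $\epsilon$ of the true mixture. Consequently,
$$\mathbb P(\widetilde K\ge K)\le\alpha+2n\sqrt{K_0\nu}.$$
The first claim follows from $\nu\le K_0\lambda_K$.

For $K=K_0$, we have $\nu=\lambda_{K_0}$. We may alternatively delete the lightest component, at a cost of at most $1/K_0$ in total variation. The second claim follows from
$$\min\big\{2\sqrt{K_0\lambda_{K_0}},\ 1/K_0\big\}\le(4\lambda_{K_0})^{1/3}.\qquad∎$$

## Proof of Theorem 4.3

In this proof, $G_s$ is formed with the points $m_k$.

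(i) Let $\|a\|_1=1$, and choose $l$ with $|a_l|\ge1/K_0$. For $S=\max\{1/2,\ \log(2K_0)/\Delta^2\}$,
$$\Big|\sum_ka_ke^{-S\|m_k-m_l\|^2}\Big|\ge\frac1{K_0}-e^{-S\Delta^2}\ge\frac1{2K_0}.$$
Since $4S\le2+8\xi$, Lemma S.1 with $s=1/4$ gives
$$G_{1/4}(a)\ge K_0^{-1}(2K_0)^{-4S}\ge K_0^{-5-16\xi}.$$
For a unit vector $b$, the vector $(\sqrt{w_k}\,b_k)_k$ has $\ell_1$-norm at least $\sqrt w$. The claim follows by homogeneity.

(ii) We count dimensions. Related constructions appear in Anderson et al. (2014) and Regev and Vijayaraghavan (2017). Put
$$r=\lfloor\log K_0/\log\xi\rfloor,\qquad\ell=\lfloor r^2/(30\Delta^2)\rfloor.$$
The assumptions give $1\le r\le p$, $r\ge\log K_0/(2\log\xi)$ and $60\le r/\Delta^2\le\xi$. Hence $\ell\ge r$ and $\ell\ge r^2/(60\Delta^2)$.

The polynomials of degree at most $\ell$ on $\mathbb R^r$ form a space of dimension
$$D=\binom{r+\ell}{r}\le\Big(\frac{2e\ell}r\Big)^r.$$
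Since $2e\ell/r<\xi$, we have $D<K_0$. Since $4e^2<30$, we also have $D<(\sqrt\ell/\Delta)^r$. By comparing volumes, the ball of radius $\sqrt\ell$ about the origin in $\mathbb R^r$ contains $D+1$ points at mutual distance at least $\Delta$. Add distant points to obtain $K_0$ centres.

There is a unit vector $a$, supported on those $D+1$ points, with
$$\sum_ka_ke^{-\|m_k\|^2/4}\,m_k^{\otimes j}=0\quad\text{for all }j\le\ell.$$
By (S.1), $G_{1/4}(a)=\|\sum_ka_k\psi_{1/2}(m_k)\|^2$, and only the summands with $j>\ell$ contribute.

For $\|x\|^2\le\ell$, the squared norm of that part of $\psi_{1/2}(x)$ is the probability that a Poisson variable with mean $\|x\|^2/2$ exceeds $\ell$. This is at most $e^{\ell/2}2^{-\ell}\le e^{-\ell/6}$. Therefore
$$\lambda_{K_0}\le\frac{G_{1/4}(a)}{K_0}\le\frac{\|a\|_1^2}{K_0}\,e^{-\ell/6}\le\exp\Big(-\frac{\xi\log K_0}{1440\log^2\xi}\Big).\qquad∎$$

## Proof of Theorem 4.4

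Work on the event from the proof of Theorem 4.2(i) with $K=K_0$, intersected with $\{\widehat K_0\le K_0\}$. It has probability at least $1-\alpha-1/N$. On it, $\widehat K_0=K_0$, $\|\widehat H-H\|\le\delta^2$ and $\|\Gamma\|^2\le2/\delta$.

Given the signal, $y_{t+1}$ is independent of $T$ and $T'$. By Chebyshev's inequality, except with probability $o(1/N)$,
$$\Big\|\widehat H_j-\sum_kw_kx_{kj}\tau_k\tau_k^\top\Big\|\le\delta^2\ \text{ for all }j,\qquad\Big\|\bar T-\sum_kw_k\tau_k\Big\|\le\delta^2.$$

Let $O$ be the square matrix with columns $\sqrt{w_k}\,\Gamma^\top\tau_k$. Then $OO^\top=\Gamma^\top H\Gamma$ is within $2\delta$ of the identity. So $O$ is within $2\delta$ of an orthogonal matrix $O_0$. It follows that
$$\|D_j-O_0\operatorname{diag}(x_{1j},\dots,x_{K_0j})O_0^\top\|\le CN\delta,\qquad\|\Gamma^\top\bar T-O_0(\sqrt{w_k})_k\|\le C\delta.\tag{S.9}$$

The smallest eigenvalue of $\Omega'$ is at least $1/(2N)$. Its $2\times2$ principal submatrices then show that $\|x_k-x_l\|^2\ge2/N$ for $k\ne l$. Except with probability $o(1/N)$, the numbers $\langle g,x_k\rangle$ thus differ by at least $N^{-5}$, and $\|g\|_1\le N^2$.

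The matrix $\sum_jg_jD_j$ is then within $CN^3\delta$ of $O_0\operatorname{diag}(\langle g,x_k\rangle)O_0^\top$. By the Davis–Kahan theorem, after relabelling and changing signs, each $e_k$ is within $CN^8\delta$ of the $k$-th column of $O_0$. Combining this with (S.9) and Lemma S.2 gives
$$\|\widehat m_k-m_k\|\le CN^{10}\delta+N^{-2},\qquad|\widehat w_k-w_k|\le CN^8\delta.$$
Both bounds are at most $1/N$. ∎
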